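# Binary Classification from General Weak Supervision via Surrogate Label Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled sets with class priors, label proportions, pairwise similarities and shuffled labels are all forms of partial knowledge about a hidden label vector. We determine what such knowledge is worth in general. A *supervision* is any set of joint laws of the labels and an annotation, so the true law may be unknown and the data need not split into independent bags. We assume that instances are drawn independently from two class-conditional distributions, and that the number of positives has at most a constant multiple of the binomial variance.

Our surrogate task is to compress a noisy copy of the label vector by $d$ bits. For every class of VC dimension $d\ge4$, the minimax excess balanced error, up to swapping the two class names, is the weakest signal level at which this compression is possible. Naming the classes and estimating the risk each add one term that does not depend on the class. The upper and lower bounds match up to constant factors in the error and in the failure probability, unless the overall prior of one class is exponentially small in the inverse error. The results are statistical: the algorithm is not computationally efficient.

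## 1 Introduction

Individual labels are often expensive or confidential, while coarse facts about them are easy to obtain. Weakly supervised learning turns such facts into classifiers. Each kind of fact has usually needed its own estimator and its own analysis.

Our starting point is $U^m$ classification, where the learner receives $m$ unlabeled (U) sets and their class priors. Lu et al. (2021) solve it through a surrogate task: predicting which set an instance came from. They prove consistency and bound the excess surrogate risk, assuming that the priors are known and not all equal. Their experiments go beyond this theory in two ways. The number of positives in each set is fixed, which makes the labels dependent. The priors are also perturbed, so that the law of the labels is only partly known.

These variations suggest a broader question. Given *whatever* is known about the hidden labels, how well can a classifier be trained? Is there a single surrogate task that always gives the answer?

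We show that there is. Pass the label vector through a very noisy channel, and ask whether the annotation allows the output to be compressed by $d$ bits. This task involves no features and no hypothesis class. Under the assumptions of Section 2, our contributions are as follows.

- We turn any solution of this task into an agnostic learner for any class of VC dimension $d\ge4$, and any learner into a solution of the task. If the overall class prior is bounded away from 0 and 1, both reductions lose only constant factors (Theorems 5 and 6).
- Separating the classes, classifying, and estimating the risk uniformly have the same dependence on $d$. They differ only through one-parameter problems.
- We derive tight rates for U sets with known priors, with unknown priors, and with identical class counts. For balanced labels with hidden correspondences, we improve the bound of Chen et al. (2026), on some graphs from order $\sqrt{d/\log n}$ to the optimal $\sqrt{d/n}$.

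## 2 Problem Setup and Related Work

### 2.1 Learning from Fully Labeled Data

Let $P_0,P_1$ be unknown class-conditional distributions, and write $Ph=\mathbb E_{x\sim P}h(x)$. The balanced error of $h:\mathcal X\to\{0,1\}$ is
$$R(h)=\frac{1-\Delta(h)}2,\qquad \Delta(h)=P_1h-P_0h .$$
Let $\mathcal H$ be a class of VC dimension $d$ with $4\le d<\infty$. We take it to be countable to avoid measurability issues. Nothing is assumed about $\inf_{\mathcal H}R$. With $n\ge d$ labeled examples and balanced classes, the minimax excess error is of order $\sqrt{d/n}$.

### 2.2 Learning from General Weak Supervision

Let $y\in\{0,1\}^n$ be the hidden labels, and let $M$ be an annotation with values in a countable set. A **supervision** is a nonempty set $\mathcal Q$ of laws of $(M,y)$.

Nature chooses $Q\in\mathcal Q$ and $P_0,P_1$. It draws $(M,y)\sim Q$, and then draws $x_i\sim P_{y_i}$ independently. The learner knows $\mathcal Q$ and observes $(M,x_1,\dots,x_n)$.

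For a given $Q$, put
$$\pi=\pi_Q=\frac1n\sum_i\mathbb E_Q\,y_i,\qquad \theta_i=y_i-\pi .$$
Let $\pi_{\min}=\inf_Q\min\{\pi_Q,1-\pi_Q\}$. We assume throughout that, for some $\kappa\geq 0$,
$$\operatorname{Var}_Q\Big(\sum_iy_i\Big)\le\kappa\, n\,\pi_Q(1-\pi_Q)\quad\text{for all }Q\in\mathcal Q. \tag{1}$$

Condition (1) holds with $\kappa=1$ for independent labels under any annotation, and with $\kappa=k$ for independent groups of size $k$. It holds with $\kappa=0$ for point masses. The last case lets an adversary choose the labels subject to any known constraint.

We study three goals:

- **Separation:** output $\hat h$ with $\min\{R(\hat h),R(1-\hat h)\}\le\inf_{\mathcal H}R+\varepsilon$.
- **Classification:** output $\hat h$ with $R(\hat h)\le\inf_{\mathcal H}R+\varepsilon$.
- **Risk estimation:** output $\hat R$ with $\sup_{\mathcal H}|\hat R-R|\le\varepsilon$.

Let $\varepsilon_{\rm sep}(\delta)$, $\varepsilon_{\rm cls}(\delta)$ and $\varepsilon_{\rm risk}(\delta)$ be the infimum of the $\varepsilon$ for which some learner meets the goal with probability at least $1-\delta$, for all $Q,P_0,P_1$. Learners may be randomized and may output classifiers outside $\mathcal H$.

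### 2.3 Related Work

**Unlabeled sets.** Menon et al. (2015) and Lu et al. (2019) learn from two U sets. Scott and Zhang (2020) and Lu et al. (2021) treat $m$ sets. These methods use differences between the marginal distributions of the sets, so they have no signal when the priors coincide.

**Aggregate observations.** Zhang et al. (2020) study maximum likelihood for general aggregates of independent bags, and prove consistency up to an equivalence relation. Busa-Fekete et al. (2025) and Applebaum et al. (2025) obtain nearly optimal rates for label proportions. Chen et al. (2026) go beyond independent bags by permuting the labels along an unknown perfect matching of a known graph. Their upper bound holds for every matching-covered graph, and their lower bounds hold for specially constructed ones. To our knowledge, no earlier result gives matching bounds for a general set of laws.

**Redundancy of the labels.** That redundancy in a hidden message can identify a key is Shannon's (1949) idea of unicity distance. Goldwasser et al. (2023) develop a related idea for unsupervised translation. Using a weak predictor to produce noisy labels for other data goes back to co-training (Blum and Mitchell, 1998).

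## 3 Classification via Surrogate Label Compression

All proofs are in Appendix A. We write $\mu$ for the uniform measure on $\{\pm1\}^n$ and $\log$ for the binary logarithm.

### 3.1 Surrogate Compression Task

For $t\in[-1,1]$, the **noisy copy** $Z^t\in\{\pm1\}^n$ has independent coordinates given $(M,y)$, with
$$\mathbb E[Z^t_i\mid M,y]=t\theta_i .$$
Call $Z^\rho$ *compressible by $d$ bits*, with failure probability $\delta$, if there are sets $A_M\subseteq\{\pm1\}^n$ such that
$$|A_M|\le2^{n-d}\ \text{ for all }M,\qquad \Pr_Q(Z^\rho\in A_M)\ge1-\delta\ \text{ for all }Q\in\mathcal Q. \tag{2}$$

We define three thresholds. Each is an infimum over $\rho\in(0,1]$, and equals 1 if no $\rho$ qualifies.

- $\rho_{\rm c}(d,\delta)$: sets satisfying (2) exist.
- $\rho_{\rm s}(\delta)$: some rule recovers the sign of $t$ from $(M,Z^t)$ whenever $\rho\le|t|\le1$.
- $\rho_{\rm e}(\delta)$: some rule estimates $t$ within $\rho$ from $(M,Z^t)$ whenever $|t|\le1$.

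The rules may be randomized, and must succeed with probability at least $1-\delta$ for each $Q$ and each such $t$. Only $\rho_{\rm c}$ depends on $d$.

The first lemma gives lower bounds on $\rho_{\rm c}$.

**Lemma 1.** *Suppose (2) holds with $\delta\le1/2$. Let $F$ be any finite mixture over $Q\in\mathcal Q$ of the laws of $(M,Z^\rho)$, and let $F_0$ be the product of its $M$-marginal with $\mu$. Then $\mathrm{KL}(F\|F_0)\ge d/6$ nats. In particular, $n\pi_{\min}\ge d/(6\rho^2)$.*

The second shows that a stronger signal buys quadratically more compression, with one set serving all stronger signals.

**Lemma 2.** *Let $b\geq1$. Suppose $f_M:\{\pm1\}^n\to[0,1]$ satisfy $\mathbb E_\mu f_M\le2^{-b}$ for all $M$, and $\mathbb E_Qf_M(Z^\rho)\ge1-\delta$ for all $Q$. Then for every $p\ge2$ there are sets $A_M^{(p)}$ with*
$$\mu\big(A^{(p)}_M\big)\le2^{-bp/2},\qquad \Pr_Q\big(Z^t\in A^{(p)}_M\big)\ge1-4\delta$$
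*for all $M$, all $Q$ and all $t\in[8\sqrt p\,\rho,\,1]$.*

### 3.2 From Compression to Surrogate Labels

Represent a set $A\subseteq\{\pm1\}^n$ by the multilinear polynomial $\psi$ that equals $1_A$ on the cube. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ act on coefficient vectors, so that $\|\psi\|^2=\mu(A)$.

We will evaluate $\psi$ at real vectors computed from the instances, which may lie far outside the cube. The next lemma justifies this. It is the second-moment comparison familiar from invariance principles (Mossel et al., 2010).

**Lemma 3.** *Let $w_1,\dots,w_n$ be independent with $\mathbb Ew_i^2\le1$, and let $Z$ consist of independent signs with the same means. Then $\Pr(\psi(w)<1/2)\le4\Pr(Z\notin A)$.*

Now substitute the coordinates of $w$ one at a time. Let $\psi_i$ be the polynomial left after substituting $w_1,\dots,w_i$. Write $\psi_{i-1}=f_i+z_ig_i$, where $f_i$ and $g_i$ do not involve $z_i$. The **surrogate label** of instance $i$ is
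$$v_i=\frac{\langle f_i,g_i\rangle}{\|f_i\|^2+\|g_i\|^2},\qquad\text{with }0/0=0. \tag{3}$$
It depends only on $\psi$ and $w_1,\dots,w_{i-1}$.

The key lemma says that when a small set accepts $w$, the surrogate labels are correlated with the true ones. It is related to Ville's (1939) conversion of a rare event into a betting strategy, but it needs only two moments of $w$.

**Lemma 4.** *Let $\|\psi\|^2\le e^{-D}$ with $D>0$, let $\theta\in[-1,1]^n$, and let $|\lambda|\le1$. Let the pairs $(w_i,J_i)\in\mathbb R\times\{0,1\}$ be independent across $i$, with*
$$\mathbb EJ_i=\eta,\qquad \mathbb Ew_i=\eta\lambda\theta_i,\qquad\mathbb Ew_i^2\le\tfrac12 .$$
*Put $W=\sum_iJ_iv_i\theta_i$. Outside an event of probability at most $6e^{-D/8}$,*
$$\psi(w)\ge\tfrac12\quad\Longrightarrow\quad W\ne0\ \text{ and }\ |\lambda W|\ge\|v\|_2\sqrt{D/8}.$$

### 3.3 Algorithm

Appendix A.5 specifies all parameters.

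> **Algorithm 1: Learning via surrogate label compression**
>
> 1. Choose disjoint random index sets $I_1,I_2,I_3$. From the remaining instances draw a pool, and a partner $x_i'$ for each chosen index.
> 2. Use the pool to build increasingly fine finite approximations of $\mathcal H$. Call the sets on which consecutive approximations disagree in a given direction *cells*.
> 3. For each cell $B$, try a sequence of multipliers $r$. Form $w_i=r\,1\{i\in I_1\}\,(1_B(x_i)-1_B(x_i'))$ and test whether $\psi(w)\ge1/2$, where $\psi$ comes from Lemma 2.
> 4. Among the accepted candidates, take one that is furthest along its sequence. Compute $v$ by (3).
> 5. Let $L(h)=\sum_{i\in I_2}v_i(h(x_i)-h(x_i'))$, and let $\hat h$ maximize $|L|$ over $\mathcal H$.
> 6. If required, use $I_3$ to find the sign or the value of the single number $\Delta(\hat h)$.

In $U^m$ classification, the natural weight for an instance of set $j$ is $\pi_j-\pi$. Steps 3 and 4 construct such weights from the data, even when the annotation says nothing about any individual label. Step 5 is weighted empirical risk minimization.

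### 3.4 Theoretical Analysis

**Theorem 5 (Upper bounds).** *Assume (1), let $d\ge4$, and let $0<\delta<1/30$. Put $\rho_{\rm c}=\rho_{\rm c}(d,\delta)$ and*
$$\bar\rho=\rho_{\rm c}\Big(1+\rho_{\rm c}\log\frac1{\pi_{\min}}\Big).$$
*There is a constant $C$, depending only on $\kappa$ and $\delta$, such that*
$$\varepsilon_{\rm sep}(30\delta)\le C\bar\rho,\qquad \varepsilon_{\rm cls}(30\delta)\le C\big(\bar\rho+\rho_{\rm s}(\delta)\big),\qquad \varepsilon_{\rm risk}(30\delta)\le C\big(\bar\rho+\rho_{\rm e}(\delta)\big).$$
*The classifiers returned belong to $\mathcal H$. If $\pi_Q$ is the same for all $Q$, the last bound also holds for estimating the classification risk under all test priors simultaneously.*

**Theorem 6 (Lower bounds).** *For every supervision, every class of VC dimension $d\ge4$, and $0<\delta<1/4$,*
$$\varepsilon_{\rm sep}(\delta)\ge\frac{\rho_{\rm c}(d,4\delta)}{640},$$
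$$\varepsilon_{\rm cls}(\delta)\ge\max\Big\{\frac{\rho_{\rm c}(d,4\delta)}{640},\frac{\rho_{\rm s}(\delta)}4\Big\},\qquad \varepsilon_{\rm risk}(\delta)\ge\max\Big\{\frac{\rho_{\rm c}(d,4\delta)}{1280},\frac{\rho_{\rm e}(\delta)}4\Big\}.$$

If $\pi_{\min}\ge2^{-1/\rho_{\rm c}}$, then $\bar\rho\le2\rho_{\rm c}$. Up to constant-factor changes in $\delta$, the two theorems then say
$$\varepsilon_{\rm sep}\asymp\rho_{\rm c},\qquad\varepsilon_{\rm cls}\asymp\rho_{\rm c}+\rho_{\rm s},\qquad\varepsilon_{\rm risk}\asymp\rho_{\rm c}+\rho_{\rm e}.$$
The constants do not depend on $n$, on $\mathcal H$, or on $\mathcal Q$ except through $\kappa$.

This also bears on the distinction between classifier-consistent and risk-consistent methods. Up to constants, the only extra statistical cost of estimating the whole risk function is that of estimating one scalar.

## 4 Applications

Fix a failure probability $\delta\le1/8$. Constants in this section may depend on $\delta$.

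### 4.1 U Sets with Known Priors

**Corollary 7.** *Let the labels be independent, with known prior $\pi_j$ in a set of size $n_j$, and let $\pi\in[1/4,3/4]$. Put $V=\sum_jn_j(\pi_j-\pi)^2$. Then all three minimax errors are of order $\min\{1,\sqrt{d/V}\}$.*

This is the model of Lu et al. (2021). The number of sets plays no separate role.

### 4.2 U Sets with Unknown Priors

**Corollary 8.** *Take an even number $m$ of sets of size $k\ge2$, with independent labels and $n=mk$. Suppose it is known only that $\pi\in[1/4,3/4]$ and $\frac1m\sum_j(\pi_j-\pi)^2\ge\sigma^2$, where $0<\sigma\le1/2$. Then*
$$\varepsilon_{\rm sep}\asymp\min\Bigg\{1,\sqrt{\frac{d+\sqrt{dm}}{n\sigma^2}}\Bigg\}.$$

Thus, when $m\le d$, knowing the priors improves the worst-case separation error by at most a constant factor.

### 4.3 U Sets with Identical Counts

With i.i.d. sampling, sets with equal priors are just one U set. The situation changes when each set has a fixed number of positives, as in the experiments of Lu et al. (2021).

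**Corollary 9.** *Take $m$ independent sets of size $k\ge3$, each with exactly $k\pi$ positives in uniformly random positions, where $0<\pi<1$. With constants that may also depend on $k$,*
$$\varepsilon_{\rm sep}\asymp\min\{1,(d/m)^{1/4}\}.$$
*If $\pi\ne1/2$, then $\varepsilon_{\rm cls}\asymp\varepsilon_{\rm risk}\asymp\min\{1,(d/m)^{1/4}+m^{-1/6}\}$. If $\pi=1/2$, both are of order 1.*

### 4.4 Hidden Correspondences

Let the labels be independent fair bits, so that $R$ is the classification error. Let $M$ be the label vector permuted by an unknown perfect matching of a known bipartite graph $G$.

Chen et al. (2026) prove the bound $O(\sqrt{d/n_{\rm eff}(G)})$. Here $n_{\rm eff}(G)$ is the least squared Frobenius norm of a real matrix supported on $G$ whose rows and columns all sum to one. Let $n_+(G)\ge n_{\rm eff}(G)$ be the same minimum over *nonnegative* matrices.

**Corollary 10.** *In this model, $\varepsilon_{\rm cls}=O(\sqrt{d/n_+(G)})$. For every even $n$ there is a graph, with every edge in some perfect matching, for which $n_{\rm eff}(G)=O(\log n)$ and yet $\varepsilon_{\rm cls}\asymp\min\{1,\sqrt{d/n}\}$.*

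## 5 Conclusions

For weak supervision that depends on the instances only through their labels and satisfies (1), we reduced agnostic binary classification to compressing a noisy copy of the labels, and proved the converse. The hypothesis class enters only through its VC dimension, which is the number of bits to be saved. We have not determined whether the term $\rho_{\rm c}^2\log(1/\pi_{\min})$ is needed. Efficient algorithms and the multi-class case are also not addressed.

## References

- Applebaum, L., Dick, T., Gentile, C., Kaplan, H., Koren, T. Optimal learning from label proportions with general loss functions. arXiv:2509.15145, 2025.
- Blum, A., Mitchell, T. Combining labeled and unlabeled data with co-training. COLT, 1998.
- Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
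- Busa-Fekete, R., et al. Nearly optimal sample complexity for learning with label proportions. arXiv:2505.05355, 2025.
- Chen, A., Gentile, C., Kaplan, H., Koren, T. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.
- Diaconis, P., Freedman, D. Finite exchangeable sequences. *Ann. Probab.*, 1980.
- Goldwasser, S., Gruber, D., Kalai, A., Paradise, O. A theory of unsupervised translation motivated by understanding animal communication. NeurIPS, 2023.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- Lu, N., Niu, G., Menon, A., Sugiyama, M. On the minimal supervision for training any binary classifier from only unlabeled data. ICLR, 2019.
- Lu, N., Lei, S., Niu, G., Sato, I., Sugiyama, M. Binary classification from multiple unlabeled datasets via surrogate set classification. ICML, 2021.
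- Menon, A., van Rooyen, B., Ong, C. S., Williamson, R. Learning from corrupted binary labels via class-probability estimation. ICML, 2015.
- Mossel, E., O'Donnell, R., Oleszkiewicz, K. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.*, 2010.
- Scott, C., Zhang, J. Learning from label proportions: a mutual contamination framework. NeurIPS, 2020.
- Shannon, C. Communication theory of secrecy systems. *Bell Syst. Tech. J.*, 1949.
- Stein, E. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.
- Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- Zhang, Y., Charoenphakdee, N., Wu, Z., Sugiyama, M. Learning from aggregate observations. NeurIPS, 2020.

## A Proofs

For $r\in[0,1]$, let $T_rf(z)$ be the mean of $f$ after each coordinate of $z$ is independently kept with probability $r$ and otherwise resampled uniformly. This operator multiplies coefficients of degree $l$ by $r^l$. We use four standard facts, in which $C$ is an absolute constant.

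**(F1)** For $p\ge2$, $\|T_{1/\sqrt p}\,g\|_{L^p(\mu)}\le\|g\|_{L^2(\mu)}$ (Bonami, 1970).

**(F2)** The class $\mathcal H$ has at most $(eN/d)^d$ patterns on $N\ge d$ points. If $N\ge C(d\log(2/\alpha)+\log(1/\delta))/\alpha$ points are drawn i.i.d. from $P$, then with probability at least $1-\delta$, any two hypotheses that agree on them differ on $P$-mass at most $\alpha$. This is Sauer's lemma together with the $\varepsilon$-net theorem for symmetric differences (Blumer et al., 1989).

**(F3)** For independent $\xi_i$ and fixed $v$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_iv_i\big(h(\xi_i)-\mathbb Eh(\xi_i)\big)\Big|\le C\sqrt d\,\|v\|_2 .$$
This follows from symmetrization, Dudley's integral, and the covering bound of Haussler (1995) for the measure with weights $v_i^2/\|v\|_2^2$.

**(F4)** Draw $N$ balls from a two-colored urn of size $n'$, with or without replacement. The laws of the two color sequences are within total variation distance $4N/n'$ (Diaconis and Freedman, 1980).

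### A.1 Proof of Lemma 1

The event $Z\in A_M$ has probability at least $1/2$ under $F$ and at most $2^{-d}$ under $F_0$. Data processing gives $\mathrm{KL}\ge(d/2-1)\ln2\ge d/6$.

A sign with mean $a$ has divergence at most $a^2$ from a fair sign. For a single $Q$, convexity therefore gives
$$\mathrm{KL}\le\rho^2\sum_i\mathbb E\theta_i^2=\rho^2n\pi(1-\pi).$$
The last claim follows. ∎

### A.2 Proof of Lemma 2

Drop the subscript $M$. Put $r_0=1/(8\sqrt p)$ and
$$A^{(p)}=\Big\{z:\max_{0\le r\le r_0}T_rf(z)\ge\tfrac34\Big\}.$$
Given $t$ in the stated range, take $r=\rho/t\le r_0$. Then $\mathbb E\,T_rf(Z^t)=\mathbb Ef(Z^\rho)\ge1-\delta$. Markov's inequality for $1-T_rf$ gives the probability claim.

For the size, let $g=T_{r_0}(f-\mathbb E_\mu f)$. By (F1),
$$\|g\|_p\le\|T_{1/8}(f-\mathbb E_\mu f)\|_2\le\tfrac18\|f\|_2\le\tfrac18\,2^{-b/2}.$$

We use the maximal inequality $\|\max_{0\le s\le1}|T_sg|\|_p\le2\|g\|_p$ (cf. Stein, 1970). To verify it, take i.i.d. uniform $U_i\in[0,1]$ and note that
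$$T_sg=\mathbb E_U\,\mathbb E_\mu\big[g\mid (z_i)_{i:\,U_i\le s}\big].$$
For fixed $U$ the inner expectation is a martingale in $s$, so Doob's inequality and then Jensen's inequality apply.

Since $\mathbb E_\mu f\le1/2$, we have $\max_s|T_sg|\ge1/4$ on $A^{(p)}$. Hence $\mu(A^{(p)})\le(8\|g\|_p)^p\le2^{-bp/2}$. ∎

### A.3 Proof of Lemma 3

Let $a_i=\mathbb Ew_i$ and expand $1-\psi(z)=\sum_Sc_S\prod_{i\in S}(z_i-a_i)$. We have $\operatorname{Var}w_i\le1-a_i^2=\operatorname{Var}Z_i$, so
$$\mathbb E(1-\psi(w))^2=\sum_Sc_S^2\prod_{i\in S}\operatorname{Var}w_i\le\mathbb E(1-\psi(Z))^2=\Pr(Z\notin A).$$
Apply Markov's inequality. ∎

### A.4 Proof of Lemma 4

Let $a_i=\eta\lambda\theta_i$. We have $\|\psi_{i-1}\|^2=\|f_i\|^2+\|g_i\|^2$, and Cauchy–Schwarz gives $v_i^2\|\psi_{i-1}\|^2\le\|g_i\|^2$. Conditionally on the first $i-1$ pairs,
$$\begin{aligned}\mathbb E\|\psi_i\|^2&\le\|f_i\|^2+2a_i\langle f_i,g_i\rangle+\tfrac12\|g_i\|^2\\&\le\|\psi_{i-1}\|^2\big(1+2a_iv_i-\tfrac12v_i^2\big)\le\|\psi_{i-1}\|^2e^{2a_iv_i-v_i^2/2}.\end{aligned}$$
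Iterating, and using $\|\psi_n\|^2=\psi(w)^2$,
$$\mathbb E\Big[\psi(w)^2\exp\big(-2\langle a,v\rangle+\tfrac12\|v\|_2^2\big)\Big]\le e^{-D}.$$
By Markov's inequality, outside an event of probability $4e^{-D/4}$, the condition $\psi(w)\ge1/2$ implies
$$2\eta\lambda\langle\theta,v\rangle\ge\tfrac34D+\tfrac12\|v\|_2^2. \tag{4}$$

By Hoeffding's lemma, $\exp(\pm(J_i-\eta)v_i\theta_i)$ has conditional mean at most $e^{v_i^2/8}$. The same argument therefore shows that, outside an event of probability $2e^{-D/8}$,
$$|W-\eta\langle\theta,v\rangle|\le\tfrac18\big(D+\|v\|_2^2\big). \tag{5}$$
Since $|\lambda|\le1$, inequalities (4) and (5) give
$$2|\lambda W|\ge\tfrac12D+\tfrac14\|v\|_2^2\ge\|v\|_2\sqrt{D/2}.$$
The middle expression is positive, so $W\ne0$. ∎

### A.5 Proof of Theorem 5

If no $\rho$ satisfies (2), the bounds are trivial. Otherwise fix such a $\rho$, arbitrarily close to $\rho_{\rm c}$, and put
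$$\varepsilon=C_0\,\rho\big(1+\rho\log(1/\pi_{\min})\big).$$
The constants $C_1,\dots,C_5$ below are chosen in that order, and $C_0\ge1$ is chosen last. All depend only on $\kappa$ and $\delta$.

We may assume $\varepsilon\le1$. Lemma 1 then gives $n\ge C_0^2d/6$. Write $P=\pi P_1+(1-\pi)P_0$ and $\Delta^*=\sup_{\mathcal H}|\Delta|$. We repeatedly use the identity
$$P_{y_i}h-Ph=\Delta(h)\,\theta_i. \tag{6}$$

**Step 1: an independent pool.** Set
$$\beta=\frac{\delta^2}{100(\kappa+1)},\qquad\eta=\frac{\beta\delta}{24},\qquad N=2\lfloor\beta n/2\rfloor .$$
For large $C_0$ we have $N\ge\beta n/2$. Independently put each index in $I_1$, $I_2$ or $I_3$, with probability $\eta$ each, and otherwise in a reserve.

By Markov's inequality, $|I_1\cup I_2\cup I_3|\le N/2$ except with probability $\delta/2$. In the exceptional case the output is arbitrary. Otherwise draw $N$ reserve instances without replacement. The first $N/2$ form the pool, and the others serve as partners $x_i'$. The reserve is not used again.

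Condition on $(M,y)$ and the index sets. The reserve has size $n'\ge n/2$ and some label mean $\pi'$. By (F4) and Pinsker's inequality, the law of the drawn instances is within total variation distance
$$8\beta+\sqrt{\frac{N(\pi'-\pi)^2}{\pi(1-\pi)}}$$
of $P^{\otimes N}$. These instances are also conditionally independent of the non-reserve instances. By (1),
$$\mathbb E\Big(\sum_{i\in\text{reserve}}\theta_i\Big)^2\le\mathbb E\Big(\sum_i\theta_i\Big)^2+\sum_i\mathbb E\theta_i^2\le(\kappa+1)n\pi(1-\pi).$$
The total loss in probability is thus at most $\delta/2+8\beta+2\sqrt{\beta(\kappa+1)}\le\delta$.

At this cost, we assume from now on that the pool and the partners $x_1',\dots,x_n'$ are i.i.d. from $P$ and independent of everything else.

**Step 2: cells.** Let $\ell=\log(1/(\pi_{\min}\varepsilon))\ge1$ and $K=\lfloor\log\ell\rfloor$. For $0\le k\le K$, put
$$\ell_k=2^{k-K}\ell\in[2^k,2^{k+1}),\qquad n_k=\lceil C_1d\,\ell_k2^{\ell_k}\rceil .$$
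Since $\varepsilon\ge\rho$ and $\rho\log(1/\rho)\le1$,
$$\rho^2\ell\le\varepsilon/C_0. \tag{7}$$
We have $n_K\le2C_1d\ell/(\pi_{\min}\varepsilon)$, and Lemma 1 gives $N/2\ge\beta d/(24\pi_{\min}\rho^2)$. By (7), $n_K\le N/2$ once $C_0\ge48C_1/\beta$.

Apply (F2) at level $k$ with failure probability $\delta2^{-k-1}$. For suitable $C_1$, the following holds with probability at least $1-\delta$: for every $k$, hypotheses that agree on the first $n_k$ pool points differ on $P$-mass at most $2^{-\ell_k}$. Condition on such a pool.

Choose one hypothesis for each pattern on the first $n_k$ points. Let $h_k$ be the one representing $h$, and put $h_{-1}=0$. The *level-$k$ cells* are the sets $\{h_k>h_{k-1}\}$ and $\{h_k<h_{k-1}\}$ for $h\in\mathcal H$.

Since $h_k$ determines $h_{k-1}$, there are at most $e^{C_2d\ell_k}$ level-$k$ cells. Each satisfies
$$P(B)\le\alpha_k:=2^{1-\ell_k/2}.$$
For $k\ge1$ this holds because $\ell_{k-1}=\ell_k/2$, and for $k=0$ because $\alpha_0\geq1$.

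Write $\Delta(B)=\Delta(1_B)$ and define
$$\tau_k=C_4\big(\rho\sqrt{\ell_k\alpha_k}+\rho^2\ell_k\big),\qquad\gamma=\max_k\ \max_{B\text{ of level }k}\frac{|\Delta(B)|}{\tau_k}.$$
The sum $\sum_k\sqrt{\ell_k\alpha_k}$ is bounded by an absolute constant, and $\sum_k\ell_k\le2\ell$. By (7), $\sum_k\tau_k\le\varepsilon$ for large $C_0$.

Also $|\Delta(h)-\Delta(h_K)|\le P(h\ne h_K)/\pi_{\min}\le\varepsilon$. Telescoping gives $\Delta^*\le(2\gamma+1)\varepsilon$, so
$$\Delta^*>3\varepsilon\quad\Longrightarrow\quad\gamma>1. \tag{8}$$

**Step 3: surrogate labels.** A *candidate* consists of a level $k$, a cell $B$ of that level, an integer $j\ge0$ and a sign $\sigma$. Associate with it
$$p=C_3(\ell_k+j),\qquad r=\frac{8\sigma\sqrt p\,\rho}{\eta\,2^j\tau_k},\qquad w_i=r\,1\{i\in I_1\}\big(1_B(x_i)-1_B(x_i')\big),$$
where $C_3\geq2$. Apply Lemma 2 to $f_M=1_{A_M}$ with $b=d$, and let $\psi$ represent $A_M^{(p)}$. Then $\|\psi\|^2\le e^{-D}$ with $D=dp/3$.

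Accept the candidate if $\psi(w)\ge1/2$. For large $j$ the set $A_M^{(p)}$ is empty, so only finitely many candidates are accepted. Choose an accepted candidate with the largest $j$, and compute $v$ by (3). If none is accepted, put $v=0$. Let $W=\sum_{i\in I_2}v_i\theta_i$.

Suppose $\gamma>1$, and put $j^*=\lfloor\log\gamma\rfloor$. We show that all accepted candidates with $j\ge j^*$ give good labels, and that at least one such candidate is accepted.

*All are good.* For $j\ge j^*$ we have $|\Delta(B)|\le2^{j+1}\tau_k$. Using $\ell_k+j\le2^j\ell_k$,
$$r^2\big(2\alpha_k+|\Delta(B)|\big)\le\frac{128C_3}{\eta^2}\Big(\frac{\rho^2\ell_k\alpha_k}{\tau_k^2}+\frac{\rho^2\ell_k}{\tau_k}\Big)\le\frac{128C_3}{\eta^2}\Big(\frac1{C_4^2}+\frac1{C_4}\Big)\le\frac12$$
for large $C_4$. Put $\lambda=r\Delta(B)$. Then $\lambda^2\le r^2|\Delta(B)|\le1/2$, and $|\lambda|\le16\sqrt p\,\rho/\eta$.

Given $(M,y)$, the pairs $(w_i,1\{i\in I_2\})$ are independent. By (6),
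$$\mathbb Ew_i=\eta\lambda\theta_i,\qquad\mathbb Ew_i^2\le r^2\big(P_{y_i}(B)+P(B)\big)\le r^2\big(2\alpha_k+|\Delta(B)|\big)\le\tfrac12 .$$
Hence Lemma 4 applies. For large $C_3$, its exceptional probabilities sum over these candidates to at most
$$\sum_{k,j}12\,e^{C_2d\ell_k}\,e^{-C_3d(\ell_k+j)/24}\le\delta .$$

*One is accepted.* Take a cell attaining $\gamma$, with $j=j^*$ and $\sigma=\operatorname{sign}\Delta(B)$. Given the pool, this candidate is not random. Its conditional means are $t\theta_i$, where
$$t=\eta\lambda=8\sqrt p\,\rho\,\gamma/2^{j^*}\in[8\sqrt p\,\rho,\,1].$$
Apply Lemma 3 given $(M,y)$, average, and use Lemma 2. This candidate is rejected with probability at most $16\delta$.

Consequently, if $\gamma>1$, then except with probability $17\delta$ the chosen candidate has $j\ge j^*$ and satisfies
$$W\ne0,\qquad\frac{\|v\|_2}{|W|}\le\frac{16\sqrt p\,\rho}{\eta}\sqrt{\frac{24}{dp}}\le\frac{80\rho}{\eta\sqrt d}. \tag{9}$$
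The parameter $p$ cancels, which is why no logarithm is lost in this step.

**Step 4: weighted risk minimization.** Condition on $(M,y)$, the index sets, the pool, and the pairs indexed by $I_1$. Then $v$ is fixed, and $L(h)$ is a sum of independent terms with total mean $W\Delta(h)$. By (F3) and Markov's inequality, except with probability $\delta$,
$$\sup_{\mathcal H}|L-W\Delta|\le\nu:=C_5\sqrt d\,\|v\|_2. \tag{10}$$
Take $C_0\ge80C_5/\eta$. By (8) and (9), there is an event $\mathcal E$ of probability at least $1-19\delta$ on which (10) holds and
$$\Delta^*>3\varepsilon\quad\Longrightarrow\quad W\ne0\ \text{ and }\ \nu\le\varepsilon|W|. \tag{11}$$

Let $\hat h$ maximize $|L|$, which takes finitely many values. The learner knows $\nu$, so it can distinguish the following two cases. We analyze both on $\mathcal E$.

*Case $|L(\hat h)|\le3\nu$.* Here $|W|\Delta^*\le4\nu$, so (11) forces $\Delta^*\le4\varepsilon$. Returning any hypothesis and the estimate $\hat\Delta\equiv0$ meets all three goals.

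*Case $|L(\hat h)|>3\nu$.* Inequality (10) gives
$$\frac{|\Delta(\hat h)|}{\Delta^*}\ge\frac{|L(\hat h)|-\nu}{|L(\hat h)|+\nu}\ge\frac12 . \tag{12}$$
Put $U(h)=L(h)/L(\hat h)\in[-1,1]$. Then
$$\sup_h|U(h)\Delta(\hat h)-\Delta(h)|\le6\varepsilon. \tag{13}$$
This is immediate if $\Delta^*\le3\varepsilon$. Otherwise, (10) and (11) bound the expression by
$$|U(h)|\,\big|\Delta(\hat h)-L(\hat h)/W\big|+\big|L(h)/W-\Delta(h)\big|\le2\varepsilon.$$
In particular $|\Delta(\hat h)|\ge\Delta^*-6\varepsilon$, which proves the separation bound.

**Step 5: sign and scale.** Only the second case remains. Fix a sign rule or an estimation rule whose threshold $\rho'$ is arbitrarily close to $\rho_{\rm s}(\delta)$ or $\rho_{\rm e}(\delta)$, respectively. For classification we may assume that a sign rule exists and that $\Delta^*\ge4\rho'/\eta$, since otherwise every output meets the bound.

Draw $u$ uniformly from $[1/2,1]$. Draw independent signs $Z_i$ with means
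$$u\,1\{i\in I_3\}\big(\hat h(x_i)-\hat h(x_i')\big),$$
and apply the rule to $(M,Z)$.

Let $\omega=(M,y,I_1,I_2,I_3)$. Given $\omega$, $u$ and the instances used in Steps 2–4, the $Z_i$ are independent with means $\zeta\,1\{i\in I_3\}\theta_i$, where $\zeta=u\Delta(\hat h)$. Let $g(\omega,\zeta)$ be the probability that the rule, applied to such a vector, fails for the parameter $t=\eta\zeta$.

For deterministic $\zeta$, averaging over the index sets gives exactly the law of $(M,Z^{\eta\zeta})$. Thus $\mathbb Eg(\omega,\zeta)\le\delta$ for every $\zeta$ in
$$\mathcal Z=\{\zeta:\Delta^*/4\le|\zeta|\le\Delta^*\}.$$

The actual $\zeta$ depends on $\omega$, and the random factor $u$ controls this dependence. On $\mathcal E$, in the second case, (12) shows that the conditional density of $\zeta$ is supported on $\mathcal Z$ and is at most $4/\Delta^*$. The probability that we are in this situation and the rule fails is therefore at most
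$$\frac4{\Delta^*}\int_{\mathcal Z}\mathbb Eg(\omega,\zeta)\,d\zeta\le6\delta .$$

For classification, return a maximizer of $\hat s\,U(h)$, where $\hat s$ is the reported sign. By (13), its value of $\Delta$ is within $12\varepsilon$ of $\sup_{\mathcal H}\Delta$.

For risk estimation, return $\hat\Delta(h)=U(h)\,\hat t/(\eta u)$, where $\hat t$ is the reported estimate. Its uniform error is at most $6\varepsilon+2\rho'/\eta$.

Including Step 1, the failure probability is at most $26\delta$.

Finally, suppose $\pi$ is the same for all $Q$, and hence known. The classification risk under a test prior $\pi_{\mathcal D}$ equals
$$\pi_{\mathcal D}+(1-2\pi_{\mathcal D})\,Ph-(\pi_{\mathcal D}+\pi-2\pi_{\mathcal D}\pi)\,\Delta(h).$$
By (F3) and Lemma 1, the pool estimates $Ph$ uniformly within $O(\sqrt{d/N})=O(\rho)$, except with probability $\delta$. This proves the last assertion. ∎

### A.6 Proof of Theorem 6

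Let $q=\lfloor d/2\rfloor\ge2d/5$. Name $2q$ shattered points $(a,\pm1)$, for $1\le a\le q$. Suppose a learner achieves separation error $\varepsilon$ with failure probability $\delta$. We may assume $0<640\varepsilon\le1$. Put $\rho=16\varepsilon$.

Given $(M,z)$, draw a uniform $s\in\{\pm1\}^q$ and i.i.d. uniform $a_i\in\{1,\dots,q\}$. Run the learner on $M$ and $x_i=(a_i,s_{a_i}z_i)$. Put $c_a=\hat h(a,1)-\hat h(a,-1)$, and define
$$f_M(z)=\Pr\big(|\langle s,c\rangle|\ge3q/4\big).$$

Suppose $z=Z^\rho$. Given $s$, the simulated data follow the model of Section 2.2 with
$$P_y(a,\sigma)=\frac{1+\rho(y-\pi_Q)\sigma s_a}{2q}.$$
For these distributions, $\inf_{\mathcal H}R=\frac12-\frac\rho4$ and $R(\hat h)=\frac12-\frac{\rho\langle s,c\rangle}{4q}$. The learner's guarantee therefore gives $\mathbb E_Qf_M(Z^\rho)\ge1-\delta$ for every $Q$.

Suppose instead that $z$ is uniform. Then $c$ is independent of $s$, for every $M$. Hoeffding's inequality gives $\mathbb E_\mu f_M\le2e^{-9q/32}$. Also $\mathbb E_\mu f_M\le1/2$, by Chebyshev's inequality for $q\ge4$ and directly for $q=2,3$. Hence $\mathbb E_\mu f_M\le2^{-b}$ with
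$$b=\max\{1,\,0.4q-1\}\ge q/5\ge2d/25.$$
Lemma 2 with $p=25$ yields $\rho_{\rm c}(d,4\delta)\le40\rho=640\varepsilon$.

Clearly $\varepsilon_{\rm sep}\le\varepsilon_{\rm cls}\le2\varepsilon_{\rm risk}$, which gives the other two bounds involving $\rho_{\rm c}$.

For the remaining terms, give the learner $x_i=(1,Z_i^t)$. If $c_1\ne\operatorname{sign}t$, its excess error is at least $|t|/4$. Hence $\rho_{\rm s}\le4\varepsilon_{\rm cls}$. A hypothesis with $h(1,1)=1$ and $h(1,-1)=0$ has risk $\frac12-\frac t4$. Hence $\rho_{\rm e}\le4\varepsilon_{\rm risk}$. ∎

### A.7 Proofs of the Corollaries

Condition (1) holds with $\kappa=1$ in each case. By Theorems 5 and 6, it suffices to bound the thresholds.

**Corollary 7.** The coordinates of $Z^t$ are independent, with mean $t(\pi_j-\pi)$ in set $j$. The divergence in Lemma 1 is thus at most $\rho^2V$, which gives the lower bound.

For the upper bound, let $S=\sum_j(\pi_j-\pi)\sum_{i\in\text{set }j}Z_i$. It has mean $tV$ and variance at most $V$, while $\mu(S>\sqrt{2dV})\le e^{-d}$. Chebyshev's inequality gives $\rho_{\rm c}=O(\sqrt{d/V})$ and $\rho_{\rm s},\rho_{\rm e}=O(V^{-1/2})$. ∎

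**Corollary 8.** Put $\xi_j=k^{-1/2}\sum_{i\in\text{set }j}Z_i$ and $S=\sum_j(\xi_j^2-1)$. By Bernstein's inequality, the set $\{S>C(d+\sqrt{dm})\}$ has $\mu$-measure at most $2^{-d}$.

Under $Z^t$, let $\Lambda=t^2k\sum_j(\pi_j-\pi)^2\ge t^2n\sigma^2$. Then $\mathbb ES=(1-1/k)\Lambda\ge\Lambda/2$. Also $\operatorname{Var}S=O(m+\Lambda)$, because the centered $\xi_j$ are independent with bounded fourth moments. So (2) holds once $t^2n\sigma^2\ge C'(d+\sqrt{dm})$.

For the lower bound, pair the sets. Give each pair the priors $\frac12+\sigma$ and $\frac12-\sigma$ in an independent random order. One pair has
$$1+\chi^2=\tfrac12\big[(1+\rho^2\sigma^2)^{2k}+(1-\rho^2\sigma^2)^{2k}\big]\le\cosh(2k\rho^2\sigma^2).$$
Since $\mathrm{KL}\le\ln(1+\chi^2)$ and $\ln\cosh x\le\min\{x,x^2/2\}$ for $x\ge0$, the total divergence is at most
$$\min\{n\rho^2\sigma^2,\ (n\rho^2\sigma^2)^2/m\}.$$
Apply Lemma 1. ∎

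**Corollary 9.** Within one set, let $c_l=\mathbb E\,\theta_1\cdots\theta_l$. The identities $\sum_{i\le k}\theta_i=0$ and $\theta_i^2=\pi(1-\pi)+(1-2\pi)\theta_i$ give
$$c_1=0,\qquad c_2=-\frac{\pi(1-\pi)}{k-1},\qquad c_3=-\frac{2(1-2\pi)}{k-2}\,c_2 .$$
The noisy copy of one set has density $1+\sum_{l\ge2}t^lc_lS_l(z)$ with respect to the uniform measure, where $S_l$ is the $l$-th elementary symmetric polynomial. Under this density, $S_l$ has mean $t^lc_l\binom kl$.

The total divergence from $\mu$ is $O(mt^4)$. Conversely, Hoeffding's inequality for the sum of $S_2$ over the sets gives (2) once $mt^4\ge Cd$. Hence $\rho_{\rm c}\asymp\min\{1,(d/m)^{1/4}\}$.

If $\pi\ne1/2$, averaging $S_3$ estimates $t^3$ within $O(m^{-1/2})$, so $\rho_{\rm s},\rho_{\rm e}=O(m^{-1/6})$. For small $t$, the one-set densities at $t$ and $-t$ are at least $1/2$ and differ by $O(|t|^3)$. The two joint laws therefore have divergence $O(mt^6)$, and Pinsker's inequality gives $\rho_{\rm s}=\Omega(m^{-1/6})$. The lower bound for $\varepsilon_{\rm risk}$ follows from $\varepsilon_{\rm cls}\le2\varepsilon_{\rm risk}$.

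If $\pi=1/2$, then $Z^t$ and $Z^{-t}$ have the same law, so $\rho_{\rm s}=1$. ∎

**Corollary 10.** Code $M$ by signs, let $\Gamma$ attain $n_+=n_+(G)$, and put $S=Z^\top\Gamma M$. The matrix $\Gamma$ is the point of least norm in a convex set that contains every admissible permutation matrix $\Pi$. Hence $\langle\Gamma,\Pi\rangle\ge n_+$.

Under the matching $\Pi$, the statistic $S$ has mean $\frac t2\langle\Gamma,\Pi\rangle$. Its variance is at most $2n_+$. Indeed, after relabeling so that $\Pi$ is the identity, $Z_iM_l$ is correlated only with itself and with $Z_lM_i$.

The set $\{S>\sqrt{2d}\,\|\Gamma M\|_2\}$ has $\mu$-measure at most $e^{-d}$, and $\mathbb E\|\Gamma M\|_2^2=n_+$. Markov's and Chebyshev's inequalities give $\rho_{\rm c},\rho_{\rm s}=O(\sqrt{d/n_+})$.

For the example, take the edges $(i,l)$ with $i\le l$, together with $(n,1)$. Every edge lies in the identity matching, or in a matching formed by one increasing cycle from $1$ to $n$ and fixed points elsewhere.

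Any feasible nonnegative $\Gamma$ satisfies $\sum\Gamma_{il}(l-i)=0$, and the only negative term is at least $-n$. So mass at most $n/2$ lies on entries with $l-i\ge2$. The remaining mass, at least $n/2$, lies on at most $2n$ entries, which gives $n_+\ge n/8$. Lemma 1 and Theorem 6 supply the matching lower bound on $\varepsilon_{\rm cls}$.

To bound $n_{\rm eff}$, write $n=2q$ and build a real matrix as follows.

- Spread unit mass uniformly over the entries with $i\le l$ in each row $i>q$ and in each column $l\le q$. This contributes $2\sum_{l\le q}1/l$ to the squared norm.
- Let $b_i$ be the mass now in row $i\le q$, and $a_l$ the mass now in column $l>q$. Both sequences sum to $q$. Each has sum of squares $\sum_{l,l'\le q}1/\max\{l,l'\}\le2q$.
- For $i\le q<l$, set the entry to $(2-b_i-a_l)/q$.

All rows and columns then sum to one, and the last block contributes at most 2. Thus $n_{\rm eff}=O(\log n)$. ∎
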